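# A One-Sided Catalyst Scheme: The Complexity of Minimax Optimization against Gradient Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth minimax problems in which only the minimizing player can be programmed. The maximizing player answers every play with a projected gradient ascent step and is never observed. For strongly-convex-strongly-concave problems with block condition numbers $\kappa_x,\kappa_y,\kappa_{xy}$, we give a catalyst scheme that halves the error in $\mathcal O(\sqrt{\kappa_x}+\kappa_y+\kappa_{xy}+(\kappa_x\kappa_y\kappa_{xy})^{1/3})$ rounds. Noise in the player's gradients adds only the optimal statistical term. We prove that no deterministic strategy can do better, apart from a factor $\log^{2/3}\kappa_y$ in the last term. The cube-root term can be polynomially larger than both the cost of solving the problem with two programmable players and the convergence time of the opponent.

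## 1 Introduction

The object of this paper is the minimax problem
$$
f^*=\min_{x\in X}\Big\{f(x):=\max_{y\in Y}F(x,y)\Big\},\tag{1.1}
$$
where $X$ and $Y$ are closed convex subsets of Euclidean spaces. The function $F$ is $\mu_p$-strongly convex in $x$ and $\mu_d$-strongly concave in $y$, with $\mu_p\ge0$ and $\mu_d>0$, and it has a saddle point $(x^*,y^*)$. For some $L_x,L_y,L_{xy}>0$, it satisfies
$$
\begin{aligned}
\|\nabla_xF(x,y)-\nabla_xF(x',y')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yF(x,y)-\nabla_yF(x',y')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.
\end{aligned}\tag{1.2}
$$
We write $\kappa_y=L_y/\mu_d$ and, when $\mu_p>0$, $\kappa_x=L_x/\mu_p$ and $\kappa_{xy}=L_{xy}/\sqrt{\mu_p\mu_d}$.

Problem (1.1) is well understood when a method chooses both $x$ and $y$. If all three smoothness constants equal $L$, then $\Omega(L/\sqrt{\mu_p\mu_d}\,\log(1/\epsilon))$ gradients are necessary [7]. Accelerated proximal point schemes attain this bound up to logarithmic factors [2, 3, 4], which were removed in [5, 6]. Lan and Li [1] designed a catalyst scheme that also has nearly optimal dependence on gradient noise. For separate constants, Podlipnova et al. [8] recently sharpened the upper bound of [3] and proved a matching lower bound. The cost of halving the error is of order
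$$
\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+(\kappa_x\kappa_y\kappa_{xy}^2)^{1/4}.\tag{1.3}
$$

The scheme of [1] treats the two players very differently. Its proximal term and its extrapolation act on $x$ alone, while the dual iterate is simply passed from one subproblem to the next. The maximizing player has to cooperate only inside the extragradient subroutine. This raises a question: *how much of the acceleration survives if the maximizing player does not cooperate at all, and just runs gradient ascent?*

We formalize the question as follows. The opponent starts at an unknown $y_0\in Y$. In round $t\ge1$ the player chooses $x_t\in X$ and receives $g_t$, and the opponent moves to $y_t$, where
$$
g_t=\nabla_xF(x_t,y_{t-1})+\zeta_t,\qquad y_t=\Pi_Y\big(y_{t-1}+L_y^{-1}\nabla_yF(x_t,y_{t-1})\big).\tag{1.4}
$$
Given the past, $\zeta_t$ has mean zero and variance at most $\sigma^2$. Smaller dual stepsizes are covered by overestimating $L_y$. The player knows the problem constants, sees only the vectors $g_t$, and seeks $x$ with $\mathbb E[f(x)-f^*]\le\epsilon$. It cannot pause, reset or extrapolate the opponent, and every gradient it requests moves the opponent.

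Interactions of this kind arise when decisions face gradually adapting agents [12, 13]. Primal-dual methods in which only one side extrapolates [9, 10, 11] come close to (1.4), but their bounds for general couplings are linear in $\kappa_x$. To our knowledge, the complexity of (1.4) has not been determined before. We make three contributions.

First, we construct a strategy whose number of rounds is
$$
\mathcal O\Big(\mathcal K\log\frac{\Delta_0}{\epsilon}+\frac{\sigma^2}{\mu_p\epsilon}\Big),\qquad \mathcal K:=\sqrt{\kappa_x}+\kappa_y+\kappa_{xy}+(\kappa_x\kappa_y\kappa_{xy})^{1/3},\tag{1.5}
$$
where $\Delta_0$ bounds the initial error. A corresponding bound holds for $\mu_p=0$. In the regime of [1], with a single constant $L$ and $\mu_p\le\mu_d$, we have $\mathcal K=\mathcal O(L/\sqrt{\mu_p\mu_d})$. In that regime nothing is lost, and for noise in the primal gradient the additional logarithmic factors of [1] disappear.

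Second, we show that in general something is lost. Every deterministic strategy must pay all four terms of $\mathcal K$, up to a factor $\log^{2/3}\kappa_y$ in the last one, even if it observes the opponent. For example, let $\kappa_x=\kappa^2$ and $\kappa_y=\kappa_{xy}=\kappa$. Either player can then halve its error against a fixed counterpart in $\mathcal O(\kappa)$ steps, and (1.3) is $\Theta(\kappa^{5/4})$. Against gradient ascent the rate is governed by $\tilde\Theta(\kappa^{4/3})$.

Third, we introduce the subroutine behind (1.5), which attaches an accelerated gradient method to a slowly moving anchor. Momentum delays the player's reaction to the opponent, and the anchor supplies the damping that offsets this delay.

Several ingredients come from earlier work. The outer iteration, with two output points per proximal step, is that of [1]. Absorbing errors into slack left by the previous outer iterate follows an idea of [6]. The anchor, and the use of a partially minimized value as a potential, come from smoothed gradient descent ascent [14]. The lower bound shares with [8] the use of a nonlinear link whose derivative in a distant variable vanishes until that variable is reached. Our instance hides no dual coordinate, and relies instead on the limited speed of gradient ascent.

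Section 2 analyzes the outer scheme under an error condition. Section 3 certifies that condition and proves (1.5). Section 4 proves the lower bound, and Appendix A contains the routine proofs. The letter $C$ denotes absolute constants that may change from line to line. All iterates have finite second moments, since they are Lipschitz functions of the noise.

## 2 One-Sided Catalyst Scheme

Let $y^*(x)$ be the maximizer of $F(x,\cdot)$ over $Y$. Strong concavity gives
$$
F(x,y)\le f(x)-\tfrac{\mu_d}{2}\|y-y^*(x)\|^2 .\tag{2.1}
$$
We measure progress by
$$
\mathcal M(x,y):=f(x)-f^*+\tfrac{\mu_d}{2}\|y-y^*(x)\|^2.
$$

The scheme calls a subroutine $\mathcal A$. Given a center $\hat x$, the subroutine plays some rounds of (1.4) and returns a pair $(\tilde x,x^+)$ with $\tilde x\in X$. Let $y^-$ and $y^+$ be the positions of the opponent before and after the call. We require a random point $\tilde y\in Y$, used only in the analysis, such that
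$$
\mathbb E\Big[\mathcal M(\tilde x,y^+)+\tfrac\alpha2\|x-x^+\|^2\Big]\le\mathbb E\Big[F(x,\tilde y)-f^*+\tfrac{\mu_d}{12}\|\tilde y-y^-\|^2\Big]+\tfrac\alpha2\|x-\hat x\|^2+\delta\tag{2.2}
$$
for every $x\in X$ fixed before the call. Here the expectations are conditional on the history before the call.

> **Algorithm 1.** $\texttt{Catalyst}(\mathcal A)$
>
> **Input:** $\tilde x_0=\bar x_0=x_0\in X$ and $K\ge1$.
>
> **For** $k=1,\dots,K$, with $\gamma_k=2/(k+1)$:
> 1. $\hat x_k=\gamma_k\bar x_{k-1}+(1-\gamma_k)\tilde x_{k-1}$.
> 2. $(\tilde x_k,x_k^+)=\mathcal A(\hat x_k)$.
> 3. $\bar x_k=\gamma_k^{-1}[x_k^+-(1-\gamma_k)\tilde x_{k-1}]$.
>
> **Output:** $\tilde x_K$.

We begin with two properties of $\mathcal M$.

**Lemma 2.1.** *For all $x\in X$ and $y,\tilde y\in Y$,*
$$
F(x,\tilde y)-f^*+\tfrac{\mu_d}4\|\tilde y-y\|^2\le\mathcal M(x,y),\tag{2.3}
$$
$$
\mu_p\|x-x^*\|^2+\mu_d\|y-y^*\|^2\le6\mathcal M(x,y).\tag{2.4}
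$$

*Proof.* For (2.3), combine (2.1) with $\|\tilde y-y\|^2\le2\|\tilde y-y^*(x)\|^2+2\|y-y^*(x)\|^2$. For (2.4), note that $\mu_p\|x-x^*\|^2$ and $\mu_d\|y^*(x)-y^*\|^2$ are each at most $2(f(x)-f^*)$. The latter bound follows from (2.1) and $F(x,y^*)\ge f^*$. Now use $\|y-y^*\|^2\le2\|y-y^*(x)\|^2+2\|y^*(x)-y^*\|^2$. ∎

Inequality (2.3) pays for the dual error in (2.2), and this gives the convergence of the scheme.

**Proposition 2.2.** *Suppose (2.2) holds, and let $y_k^+$ be the opponent's position after the $k$-th call, with $y_0^+=y_0$. Then*
$$
\mathbb E\,\mathcal M(\tilde x_K,y_K^+)\le\frac2{K^2}\big(\alpha\|x_0-x^*\|^2+\mu_d\|y_0-y^*\|^2\big)+K\delta .
$$

*Proof.* Write $\mathcal M_k=\mathbb E\mathcal M(\tilde x_k,y_k^+)$. In the $k$-th call take $x=\gamma_kx^*+(1-\gamma_k)\tilde x_{k-1}$, so that $x-\hat x_k=\gamma_k(x^*-\bar x_{k-1})$ and $x-x_k^+=\gamma_k(x^*-\bar x_k)$.

Let $k\ge2$. Convexity and $F(x^*,\tilde y)\le f^*$ give $F(x,\tilde y)-f^*\le(1-\gamma_k)[F(\tilde x_{k-1},\tilde y)-f^*]$. Since $1-\gamma_k\ge1/3$, inequalities (2.2) and (2.3) yield
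$$
\mathcal M_k+\tfrac{\alpha\gamma_k^2}2\mathbb E\|x^*-\bar x_k\|^2\le(1-\gamma_k)\mathcal M_{k-1}+\tfrac{\alpha\gamma_k^2}2\mathbb E\|x^*-\bar x_{k-1}\|^2+\delta .
$$
For $k=1$ we have $x=x^*$, and the same inequality holds with $\mathcal M(x^*,y_0)=\frac{\mu_d}2\|y_0-y^*\|^2$ as the first term on the right. Divide by $\gamma_k^2$, use $(1-\gamma_k)/\gamma_k^2\le1/\gamma_{k-1}^2$, and sum over $k$. ∎

## 3 Anchored Accelerated Gradient for the Proximal Step

We now construct a subroutine satisfying (2.2). It uses a small absolute constant $c\in(0,1/16]$, which is fixed in Lemma 3.6. Until then, $C$ does not depend on $c$. Choose an integer $m$ and a number $H$ with
$$
1\le m\le\kappa_y,\qquad H\ge\max\Big\{\frac{2L_x}m,\ \frac{2m^2L_{xy}^2}{cL_y}\Big\}.\tag{3.1}
$$
One can think of $m$ as the memory of the momentum and of $1/H$ as the effective stepsize. Balancing the two requirements on $H$ will produce the cube root in (1.5). Set
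$$
\theta=\frac1{m+1},\quad p=\frac Hm,\quad Q=\frac{2H}c,\quad\rho=\frac c{2\kappa_y},\quad\beta=\rho(H+Q),\quad\nu=\frac{p/Q+\rho}{1+\rho}.
$$
These choices imply
$$
\begin{gathered}
\theta(H+p)=p,\qquad 2L_x\theta\le H,\qquad L_{xy}^2\le c\,\theta pL_y,\\
\rho\le c\theta,\qquad p/Q\le c\theta,\qquad\nu\le2c\theta,\qquad\beta\le2H/\kappa_y\le2p.
\end{gathered}\tag{3.2}
$$

The basic operation $\texttt{Step}(\vartheta,q,r)$ is an accelerated stochastic gradient step as in [15]. It plays $x_t=(1-\vartheta)\bar u_{t-1}+\vartheta u_{t-1}$, receives $g_t$, and sets
$$
u_t=\operatorname*{argmin}_{u\in X}\Big\{\langle g_t,u\rangle+r(u)+\tfrac q2\|u-u_{t-1}\|^2\Big\},\qquad\bar u_t=(1-\vartheta)\bar u_{t-1}+\vartheta u_t .
$$

> **Procedure 1.** $\texttt{AAG}(\hat x)$: anchored accelerated gradient
>
> Let $r_0=\frac\beta2\|\cdot-\hat x\|^2$.
>
> **Warm-up.** Set $u_0=\bar u_0=\Pi_X(\hat x)$. For $t=1,\dots,m$, perform $\texttt{Step}\big(\frac2{t+1},\frac{2mH}t,r_0\big)$.
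>
> **Main stage.** Restart the clock. Set $u_0$ and $\bar u_0$ to the point $\bar u_m$ from the warm-up, and set $v_0=\hat x+\frac HQ(\hat x-u_0)$. For $t=1,\dots,T$:
> 1. Perform $\texttt{Step}\big(\theta,H,r_0+\frac p2\|\cdot-v_{t-1}\|^2\big)$.
> 2. Set $v_t=v_{t-1}+\nu(u_t-v_{t-1})$.
>
> **Output:** $\tilde x=\frac1W\sum_{t=1}^T(1+\rho)^{t-1}x_t$ and $x^+=\frac{Hu_T+Qv_T}{H+Q}$, where $W=\sum_{t=1}^T(1+\rho)^{t-1}$.

Within each stage, $y_0$ denotes the opponent's position at the start of that stage. Let $\Phi(x,y)=F(x,y)+r_0(x)$, with saddle point $(x^\circ,y^\circ)$ and value $\Phi^\circ$, and put $\delta_0=\sigma^2/H$. By (1.2),
$$
F(\cdot,y)-F(\cdot,y')\ \text{ is }\ L_{xy}\|y-y'\|\text{-Lipschitz}.\tag{3.3}
$$

The analysis uses three elementary lemmas, proved in Appendix A.

**Lemma 3.1.** *In every round, for all $y\in Y$,*
$$
F(x_t,y)-F(x_t,y_t)\le\tfrac{L_y-\mu_d}2\|y-y_{t-1}\|^2-\tfrac{L_y}2\|y-y_t\|^2.\tag{3.4}
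$$
*In particular,*
$$
F(x_t,y_t)-F(x_t,y_{t-1})\ge\tfrac{L_y}2\|y_t-y_{t-1}\|^2.\tag{3.5}
$$

**Lemma 3.2.** *Let $\psi$ be convex and $L_x$-smooth, let $r$ be $\mu_r$-strongly convex, and let $q\ge2L_x\vartheta$. Put $\Psi=\psi+r$ and $\xi=g_t-\nabla\psi(x_t)$. Then $\texttt{Step}(\vartheta,q,r)$ satisfies, for all $w\in X$,*
$$
\Psi(\bar u_t)\le(1-\vartheta)\Psi(\bar u_{t-1})+\vartheta\Big[\Psi(w)+\tfrac q2\|w-u_{t-1}\|^2-\tfrac{q+\mu_r}2\|w-u_t\|^2+\langle\xi,w-u_{t-1}\rangle+\tfrac{\|\xi\|^2}q\Big].
$$

**Lemma 3.3.** *Let $\Psi,\Psi'$ be $p$-strongly convex on $X$ with minimizers $w,w'$, and let $\Psi'-\Psi$ be $\ell$-Lipschitz. Fix $x,u\in X$. When $(\Psi,w)$ is replaced by $(\Psi',w')$,*

- *$[\Psi(x)-\Psi(w)]^{1/2}$ increases by at most $\ell/\sqrt{2p}$;*
- *$[\Psi(x)-\Psi(w)+\frac p2\|u-w\|^2]^{1/2}$ increases by at most $\ell/\sqrt p$.*

### 3.1 The Warm-up

The center $\hat x$ may have a poor function value. The warm-up repairs this, and it is too short for the opponent to drift far.

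**Lemma 3.4.** *Let $\Omega=H\|\hat x-x^\circ\|^2+L_y\|y^--y^\circ\|^2+m\delta_0$. At the end of the warm-up,*
$$
\mathbb E\Big[H\|\bar u_m-x^\circ\|^2+L_y\|y_m-y^\circ\|^2+m\big(\Phi(\bar u_m,y^\circ)-\Phi(x^\circ,y_m)\big)\Big]\le C\Omega .
$$

*Proof.* Put $U^2=H\max_{0\le t\le m}\mathbb E\|u_t-x^\circ\|^2$ and $V^2=L_y\max_{0\le t\le m}\mathbb E\|y_t-y^\circ\|^2$. The points $x_t$ and $\bar u_t$ are fixed convex combinations of the $u_s$, so their mean squared distances to $x^\circ$ are at most $U^2/H$. By (3.1), $mL_{xy}\le\sqrt{cHL_y}$.

Apply Lemma 3.2 with $\psi=F(\cdot,y^\circ)$ and $w=x^\circ$. The error $\xi$ is $\zeta_t$ plus a vector that is determined by the past and has norm at most $L_{xy}\|y_{t-1}-y^\circ\|$. Multiplying by $t(t+1)/(2m)$ and summing gives, for $t\le m$,
$$
\tfrac{t(t+1)}{2m}\mathbb E[\Phi(\bar u_t,y^\circ)-\Phi^\circ]+H\,\mathbb E\|u_t-x^\circ\|^2\le\Omega+\sqrt c\,UV+cV^2 .
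$$
Let $\chi_t=\Phi^\circ-\Phi(x^\circ,y_t)\ge0$. Sum (3.4) at $y=y^\circ$, and use (3.3) to replace $x_t$ by $x^\circ$. This gives
$$
\textstyle\sum_{s=1}^t\mathbb E\chi_s+\frac{L_y}2\mathbb E\|y_t-y^\circ\|^2\le\Omega+\sqrt c\,UV .
$$
Hence $U^2+V^2/2\le2\Omega+2\sqrt c\,UV+cV^2$. As $c\le1/16$, we get $U^2+V^2\le C\Omega$.

It remains to bound $m\mathbb E\chi_m$. By (3.3), (3.5) and Young's inequality, $\chi_t-\chi_{t-1}\le\frac{L_{xy}^2}{2L_y}\|x_t-x^\circ\|^2$, which has mean at most $U^2/m^2$. Therefore $m\mathbb E\chi_m\le\sum_{s=1}^m\mathbb E\chi_s+U^2\le C\Omega$. ∎

### 3.2 The Main Stage

During the main stage the player tracks the minimizer of a moving function. Define
$$
\Psi_t=\Phi(\cdot,y_t)+\tfrac p2\|\cdot-v_t\|^2,\qquad w_t=\operatorname*{argmin}_X\Psi_t,\qquad d_t=\Psi_t(w_t).
$$
The tracking errors are
$$
e_t=\Psi_t(\bar u_t)-d_t,\qquad E_t=e_t+\tfrac p2\|u_t-w_t\|^2,\qquad G_t=\Psi_t(x_t)-d_t .
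$$
The difference $\Psi_t-\Psi_{t-1}$ is Lipschitz with constant $\ell_t=L_{xy}\|y_t-y_{t-1}\|+p\|v_t-v_{t-1}\|$. We measure this drift, and the damping due to the anchor, by
$$
J_t=\frac{\ell_t^2}{\theta^2p},\qquad A_t=p\|u_t-v_{t-1}\|^2 .
$$
Finally, let
$$
P_t(x)=\tfrac H2\|x-u_t\|^2+\tfrac Q2\|x-v_t\|^2,\qquad S_t(y)=\tfrac{L_y}{2(1+\rho)}\|y-y_t\|^2.
$$
The next lemma describes one round.

**Lemma 3.5.** *For every $t\ge1$, every fixed $x\in X$ and every $y\in Y$,*
$$
\mathbb EE_t\le(1-\tfrac\theta2)\mathbb EE_{t-1}+2\theta(\mathbb EJ_t+\delta_0),\tag{3.6}
$$
$$
G_t\le20E_{t-1}+J_t,\tag{3.7}
$$
$$
J_t\le\tfrac{4c}\theta(d_t-d_{t-1})+Cc\,(J_t+G_t+E_t+A_t),\tag{3.8}
$$
$$
\Phi(x_t,y)-d_t\le S_{t-1}(y)-(1+\rho)S_t(y)+G_t,\tag{3.9}
$$
$$
\mathbb E\big[d_{t-1}-\Phi(x,y_{t-1})+\tfrac14A_t\big]\le\mathbb E\big[P_{t-1}(x)-(1+\rho)P_t(x)+m(e_{t-1}-e_t)+J_t\big]+\delta_0.\tag{3.10}
$$

*Proof.* Let $e_t^-=\Psi_{t-1}(\bar u_t)-d_{t-1}$. For any $w\in X$ determined before round $t$, Lemma 3.2 with $\Psi=\Psi_{t-1}$ gives
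$$
\mathbb Ee_t^-\le(1-\theta)\mathbb Ee_{t-1}+\theta\,\mathbb E\Big[\Psi_{t-1}(w)-d_{t-1}+\tfrac H2\|w-u_{t-1}\|^2-\tfrac{H+p+\beta}2\|w-u_t\|^2+\delta_0\Big].\tag{3.11}
$$
We will use $(a+b)^2\le a^2/(1-\lambda)+b^2/\lambda$ for $\lambda\in(0,1)$.

*Proof of (3.6).* Take $w=w_{t-1}$ in (3.11), and let $E_t^-=e_t^-+\frac p2\|u_t-w_{t-1}\|^2$. Since $\theta(H+p)=p$, we get $\mathbb EE_t^-\le(1-\theta)\mathbb EE_{t-1}+\theta\delta_0$. Lemma 3.3 gives $E_t\le E_t^-/(1-\theta/2)+2\theta J_t$. Combine the two bounds.

*Proof of (3.7).* The reflected point $x_t'=2\bar u_{t-1}-x_t$ lies in $X$. Indeed, it equals $u_0$ for $t=1$ and $\theta\bar u_{t-1}+(1-\theta)\bar u_{t-2}$ for $t\ge2$. By (3.2), $(L_x+\beta+p)\theta^2\le2p$, so smoothness gives
$$
\Psi_{t-1}(x_t)+\Psi_{t-1}(x_t')\le2\Psi_{t-1}(\bar u_{t-1})+2p\|u_{t-1}-\bar u_{t-1}\|^2 .
$$
We have $\Psi_{t-1}(x_t')\ge d_{t-1}$, and strong convexity gives $p\|u_{t-1}-\bar u_{t-1}\|^2\le4E_{t-1}$. Thus $\Psi_{t-1}(x_t)-d_{t-1}\le10E_{t-1}$, and Lemma 3.3 yields (3.7).

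*Proof of (3.8).* Let $I_t=L_y\|y_t-y_{t-1}\|^2/\theta$. By (3.2), $J_t\le2cI_t+8c^2A_t$. Using (3.5) in the last step,
$$
\begin{aligned}
d_t-d_{t-1}&\ge(\Psi_t-\Psi_{t-1})(w_t)\ge(\Psi_t-\Psi_{t-1})(x_t)-\ell_t\|x_t-w_t\|\\
&\ge\tfrac\theta2I_t-p\nu\|x_t-v_{t-1}\|\,\|u_t-v_{t-1}\|-\theta\sqrt{2J_tG_t}.
\end{aligned}
$$
Here $\nu\le\theta$, and the triangle inequality through $w_t$ and $u_t$ gives $p\|x_t-v_{t-1}\|^2\le6G_t+6E_t+3A_t$. Hence $I_t\le\frac2\theta(d_t-d_{t-1})+C(J_t+G_t+E_t+A_t)$, which implies (3.8).

*Proof of (3.9).* Use (3.4), $\Phi(x_t,y_t)\le d_t+G_t$, and $L_y-\mu_d\le L_y/(1+\rho)$.

*Proof of (3.10).* Take $w=x$ in (3.11). Lemma 3.3 gives $(1-\theta)e_t\le e_t^-+\theta J_t$, and $(1-\theta)/\theta=m$. Since $(1+\rho)Q\nu=p+\rho Q$ and $\beta=\rho(H+Q)$, expanding $\|x-v_t\|^2$ gives the identity
$$
\begin{aligned}
&\tfrac p2\|x-v_{t-1}\|^2+\tfrac H2\|x-u_{t-1}\|^2-\tfrac{H+p+\beta}2\|x-u_t\|^2\\
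&\qquad=P_{t-1}(x)-(1+\rho)P_t(x)-\tfrac{(p+\rho Q)(1-\nu)}2\|u_t-v_{t-1}\|^2 .
\end{aligned}
$$
The last subtracted term is at least $A_t/4$. ∎

Inequality (3.8) is the key relation. It charges the drift to increments of $d_t$, which nearly telescope, and to a small multiple of the damping. We now sum over the rounds.

**Lemma 3.6.** *Let $\Lambda=(1+\rho)^T$, and write $\Sigma[a_t]=\sum_{t=1}^T(1+\rho)^{t-1}\mathbb Ea_t$. Define*
$$
B=\mathbb E\Big[\tfrac1\theta\big(E_0+(\Phi^\circ-d_0)_+\big)+P_0(x^\circ)+S_0(y^\circ)\Big]+W\delta_0 .
$$
*If $c$ is a sufficiently small absolute constant, then*
$$
\Sigma\big[\Phi(x_t,y)-\Phi(x,y_{t-1})\big]+\Lambda\,\mathbb E[P_T(x)+S_T(y)]\le\mathbb E[P_0(x)+S_0(y)]+CB
$$
*for every fixed $x\in X$ and every square-integrable random $y\in Y$.*

*Proof.* Every sequence satisfies
$$
\Sigma[a_{t-1}-a_t]=\mathbb E[a_0-\Lambda a_T]+\rho\,\Sigma[a_t].\tag{3.12}
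$$
In particular $\Sigma[E_{t-1}]\le\mathbb EE_0+(1+\rho)\Sigma[E_t]$. As $(1-\theta/2)(1+\rho)\le1-\theta/4$, summing (3.6) and (3.7) gives
$$
\Sigma[E_t]+\Sigma[G_t]\le C(B+\Sigma[J_t]).\tag{3.13}
$$

Put $\Xi=\frac14\Sigma[A_t]+\Lambda\mathbb EP_T(x^\circ)$ and $a_t=\Phi^\circ-d_t$. Since $d_T\le\Psi_T(x^\circ)$, we have $-a_T\le\frac p2\|x^\circ-v_T\|^2\le c\theta P_T(x^\circ)$. Since $\Phi^\circ\le\Phi(x_t,y^\circ)$, inequality (3.9) gives $\Sigma[a_t]\le\mathbb ES_0(y^\circ)+\Sigma[G_t]$. Then (3.12) and $\rho\le c\theta$ show that
$$
\tfrac1\theta\Sigma[d_t-d_{t-1}]\le B+c\,\Xi+\Sigma[G_t].\tag{3.14}
$$
Summing (3.8) and inserting (3.13) and (3.14), we obtain $\Sigma[J_t]\le Cc(B+\Xi+\Sigma[J_t])$. For small $c$ this means
$$
\Sigma[J_t]\le Cc(B+\Xi).\tag{3.15}
$$

Now add (3.9) and (3.10) and sum. Inequality (3.9) holds pathwise, so $y$ may be random. We get
$$
\Sigma\big[\Phi(x_t,y)-\Phi(x,y_{t-1})+\tfrac14A_t\big]+\Lambda\mathbb E[P_T(x)+S_T(y)]\le\mathbb E[P_0(x)+S_0(y)]+Z,\tag{3.16}
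$$
where
$$
Z=\Sigma[d_t-d_{t-1}+G_t+J_t+m(e_{t-1}-e_t)]+W\delta_0
$$
does not depend on $(x,y)$. By (3.12), $m\Sigma[e_{t-1}-e_t]\le B+\Sigma[E_t]$. Hence (3.13)–(3.15) give $Z\le C(B+c\,\Xi)$.

At $(x,y)=(x^\circ,y^\circ)$ the gap terms in (3.16) are nonnegative, so $\Xi\le B+Z\le C(B+c\,\Xi)$. For small $c$ it follows that $\Xi\le CB$, and therefore $Z\le CB$. ∎

From here on $c$ is fixed. We can now verify the condition of Section 2.

**Proposition 3.7.** *There is an absolute constant $C_0$ such that, with $T=\lceil C_0\kappa_y\rceil$ and $\varepsilon=1/(\Lambda-1)$, Procedure 1 uses $\mathcal O(\kappa_y)$ rounds and satisfies (2.2) with*
$$
\alpha=\beta(1+\varepsilon)\le4H/\kappa_y,\qquad\delta\le C\sigma^2/H .
$$

*Proof.* Since $\Lambda-1\ge\rho T$, the choice of $C_0$ makes $\varepsilon\le1$ as small an absolute constant as we wish.

We first bound $B$. Compare $\Psi_0$ with $\Phi(\cdot,y^\circ)+\frac p2\|\cdot-x^\circ\|^2$, whose minimizer is $x^\circ$. Their difference is Lipschitz with constant $\ell=L_{xy}\|y_0-y^\circ\|+p\|v_0-x^\circ\|$. Lemma 3.3 gives
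$$
\begin{aligned}
E_0&\le2\big[\Phi(u_0,y^\circ)-\Phi^\circ+p\|u_0-x^\circ\|^2+\ell^2/p\big],\\
\Phi^\circ-d_0&\le\Phi^\circ-\Phi(x^\circ,y_0)+\ell^2/(2p).
\end{aligned}
$$
By (3.2), Lemma 3.4 and the definition of $v_0$, we have $\mathbb E\ell^2/(\theta p)\le C\Omega$. Since $1/\theta\le2m$, Lemma 3.4 then yields $B\le C\Omega+W\delta_0$, and also $\mathbb EP_0(\hat x)\le C\Omega$.

Let $R=\beta\|\hat x-x^\circ\|^2+\mu_d\|y^--y^\circ\|^2$. As $1/W=\rho\varepsilon$, we have $\Omega/W\le\varepsilon R+\delta_0$. The definitions of $v_0$ and $x^+$ give
$$
P_0(x)=\tfrac{H+Q}2\|x-\hat x\|^2+P_0(\hat x),\qquad P_T(x)\ge\tfrac{H+Q}2\|x-x^+\|^2 .
$$
Also $S_0(y)\le L_y\|y-y^\circ\|^2+2S_0(y^\circ)$.

Set $\tilde y=W^{-1}\sum_{t=1}^T(1+\rho)^{t-1}y_{t-1}$ and $\hat y=y^*(\tilde x)$. Apply Lemma 3.6 with $y=\hat y$, divide by $W$, and use that $\Phi$ is convex-concave:
$$
\begin{aligned}
&\mathbb E\Big[\Phi(\tilde x,\hat y)-\Phi(x,\tilde y)+\tfrac\alpha2\|x-x^+\|^2+\tfrac{c\mu_d}8\|\hat y-y^+\|^2\Big]\\
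&\qquad\le\tfrac{\beta\varepsilon}2\|x-\hat x\|^2+\tfrac{\mu_d}4\mathbb E\|\hat y-y^\circ\|^2+C(\varepsilon R+\delta_0).
\end{aligned}\tag{3.17}
$$
By (2.1) and strong convexity,
$$
\Phi(\tilde x,\hat y)-\Phi(x^\circ,\tilde y)\ge\tfrac{\mu_d}2\|\hat y-y^\circ\|^2+\tfrac\beta2\|\tilde x-x^\circ\|^2+\tfrac{\mu_d}2\|\tilde y-y^\circ\|^2.
$$
So (3.17) at $x=x^\circ$ gives
$$
\mathbb E\Big[\beta\|\tilde x-x^\circ\|^2+\mu_d\big(\|\tilde y-y^\circ\|^2+\|\hat y-y^\circ\|^2+\|\hat y-y^+\|^2\big)\Big]\le C(\varepsilon R+\delta_0).\tag{3.18}
$$
Inserting (3.18) into (3.17) for general $x$ yields
$$
\begin{aligned}
&\mathbb E\Big[\mathcal M(\tilde x,y^+)+\tfrac\alpha2\|x-x^+\|^2+\tfrac\beta2\|\tilde x-\hat x\|^2\Big]\\
&\qquad\le\mathbb E[F(x,\tilde y)-f^*]+\tfrac\alpha2\|x-\hat x\|^2+C(\varepsilon R+\delta_0).
\end{aligned}\tag{3.19}
$$
Finally, let $R'=\mathbb E[\beta\|\tilde x-\hat x\|^2+\mu_d\|\tilde y-y^-\|^2]$. By (3.18), $R\le2R'+C(\varepsilon R+\delta_0)$, so $R\le4R'+C\delta_0$ for small $\varepsilon$. For small enough $\varepsilon$, the last term of (3.19) is therefore at most $R'/12+C\delta_0$. This proves (2.2). ∎

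### 3.3 Catalyst Scheme with Anchored Accelerated Gradient

Take $m=\min\{\lceil(L_xL_y/L_{xy}^2)^{1/3}\rceil,\lfloor\kappa_y\rfloor\}$, and let $H_0$ be the smallest $H$ allowed by (3.1). Substitution shows that
$$
\kappa_yH_0\le C\mathcal L,\qquad\mathcal L:=L_x+\frac{L_{xy}^2+(L_xL_yL_{xy})^{2/3}}{\mu_d}.
$$
Suppose that $\mathbb E\|x_0-x^*\|^2\le D^2$, and run $\texttt{Catalyst}(\texttt{AAG})$ with $H=H_0+\sigma\sqrt{\kappa_yK^3}/D$. By Propositions 2.2 and 3.7, the run takes $\mathcal O(\kappa_yK)$ rounds and
$$
\mathbb E\mathcal M(\tilde x_K,y_K^+)\le C\Big[\frac{\mathcal LD^2}{(\kappa_yK)^2}+\frac{\sigma D}{\sqrt{\kappa_yK}}\Big]+\frac{2\mu_d\,\mathbb E\|y_0-y^*\|^2}{K^2}.\tag{3.20}
$$
Restarting the player, while the opponent keeps running, gives our first main result.

**Theorem 3.8.** *Suppose a bound $\Delta_0\ge\mu_p\|x_0-x^*\|^2+\mu_d\|y_0-y^*\|^2$ is known, and let $0<\epsilon\le\Delta_0/2$. Restarted $\texttt{Catalyst}(\texttt{AAG})$ returns $x$ with $\mathbb E[f(x)-f^*]\le\epsilon$ within the following number of rounds of (1.4).*

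*(a) If $\mu_p>0$:*
$$
\mathcal O\Big(\big[\sqrt{\kappa_x}+\kappa_y+\kappa_{xy}+(\kappa_x\kappa_y\kappa_{xy})^{1/3}\big]\log\frac{\Delta_0}\epsilon+\frac{\sigma^2}{\mu_p\epsilon}\Big).
$$
*(b) If $\mu_p=0$ and a bound $D\ge\|x_0-x^*\|$ is known:*
$$
\mathcal O\Big(\sqrt{\frac{\mathcal LD^2}\epsilon}+\frac{\sigma^2D^2}{\epsilon^2}+\kappa_y\log\frac{\Delta_0}\epsilon\Big).
$$

*Proof.* Let $\Delta_j=2^{-j}\Delta_0$, and run epochs $j=1,\dots,\lceil\log_2(\Delta_0/\epsilon)\rceil$. In case (a), epoch $j$ starts at the previous output and uses $D_j^2=\Delta_{j-1}/\mu_p$. In case (b), it starts at $x_0$ and uses $D_j=D$. Its length is
$$
K_j=7+\Big\lceil\frac{C_1}{\kappa_y}\Big(\sqrt{\mathcal LD_j^2/\Delta_j}+\sigma^2D_j^2/\Delta_j^2\Big)\Big\rceil,
$$
where $C_1$ is a large absolute constant.

Assume that $\mathbb E[\mu_p\|x-x^*\|^2+\mu_d\|y-y^*\|^2]\le\Delta_{j-1}$ at the start of epoch $j$. Then (3.20) gives $6\,\mathbb E\mathcal M\le\Delta_j/2+24\Delta_j/49\le\Delta_j$ at its end, and (2.4) continues the induction. Summing $\kappa_yK_j$ gives both bounds, since in case (a)
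$$
\sqrt{\mathcal L/\mu_p}\le\sqrt{\kappa_x}+\kappa_{xy}+(\kappa_x\kappa_y\kappa_{xy})^{1/3}.\qquad∎
$$

Both noise terms are optimal already when $Y$ is a single point [16]. The remaining terms are the subject of the next section.

## 4 Lower Complexity Bounds

In this section $\sigma=0$ and $x_0=0$, $y_0=0$. A *deterministic strategy* chooses its plays and its output $x^{\rm out}$ as arbitrary functions of the past feedback. We allow the feedback to include $y_t$, the value $F(x_t,y_{t-1})$ and both partial gradients. Auxiliary notation from Section 3 is not carried over.

**Theorem 4.1.** *Let $\kappa_x,\kappa_y,\kappa_{xy}\ge540$, let $k=\lceil\log_2\kappa_y\rceil$, and define*
$$
\mathcal N=\Big(\frac{\kappa_x\kappa_y\kappa_{xy}}{k^2}\Big)^{1/3},\qquad\underline{\mathcal K}=\sqrt{\kappa_x}+\kappa_y+\kappa_{xy}+\mathcal N .
$$
*For every $N\ge1$, every $\Delta_0>0$ and every deterministic strategy, there is an instance with the given constants and with $\mu_p\|x^*\|^2+\mu_d\|y^*\|^2=\Delta_0$ on which, after $N$ rounds of (1.4),*
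$$
f(x^{\rm out})-f^*\ge C^{-1}\Delta_0\exp(-CN/\underline{\mathcal K}).\tag{4.1}
$$

The dilation $\lambda^2F(x/\lambda,y/\lambda)$ preserves all the constants, so the value of $\Delta_0$ is immaterial. The terms $\sqrt{\kappa_x}$, $\kappa_{xy}$ and $\kappa_y$ come from simple instances, given in Appendix A. It therefore suffices to prove (4.1) with $\mathcal N$ in place of $\underline{\mathcal K}$, under the assumption
$$
\mathcal N\ge4\max\{\sqrt{\kappa_x},\kappa_y,\kappa_{xy}\}.\tag{4.2}
$$

We use the following form of the resisting oracle argument [16], also proved in Appendix A.

**Lemma 4.2.** *Consider an instance with $X=\mathbb R^d$ and index sets $I_0\subseteq\dots\subseteq I_N$. Suppose that, for each $t\le N$, the gradient $\nabla_xF(x_t,y_{t-1})$ is supported on $I_t$ whenever $x_s$ is supported on $I_{s-1}$ for all $s\le t$. Then for every deterministic strategy there is an instance with the same constants, the same $\|x^*\|$ and the same $y^*$, on which*
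$$
f(x^{\rm out})-f^*\ge\frac{\mu_p}2\sum_{i\notin I_N}(x_i^*)^2.
$$
*The sum refers to the solution of the original instance.*

### 4.1 The Hard Instance

The instance is a row of primal blocks, each of which takes $m$ rounds to explore. Across unexplored blocks, the opponent's update behaves like a heat equation, whatever the player does.

For $z\in\mathbb R^{3m}$, let $s$ and $s'$ be the averages of its first $m$ and its last $m$ coordinates. Put $h(z)=3m\sum_{i<3m}(z_i-z_{i+1})^2$. By Cauchy–Schwarz,
$$
h(z)\ge\operatorname{osc}(z)^2\ge(s-s')^2,\qquad\operatorname{osc}(z):=\max_iz_i-\min_iz_i.\tag{4.3}
$$
For $\pi\in\mathbb R$ define
$$
G(z,\pi)=h(z)-\pi s-\pi^2+\tfrac12(-s-\pi)_+^2+\tfrac12(s-2s'-\pi)_+^2-(s-s'-\pi)_+^2 ,
$$
and let $\varphi=-\partial_\pi G$.

**Lemma 4.3.** *The function $G$ has the following properties.*

1. *It is convex in $z$ and concave in $\pi$. Its smoothness constants in the $zz$, $z\pi$ and $\pi\pi$ blocks are at most $41m$, $17/\sqrt m$ and $17$.*
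2. *We have $\nabla_zG(0,0)=0$. If $z$ is supported on the first $i$ coordinates with $m\le i<2m$, then $\nabla_zG(z,\pi)$ is supported on the first $i+1$.*
3. *If $s'=0$, then $\varphi(z,\pi)=\lambda\pi$ for some $\lambda\in[1,3]$.*

*Proof.* By (4.3), the quadratic form $h-(s-s')^2$ is positive semidefinite. The function $r\mapsto r^2-(r-\pi)_+^2$ is convex. Together these give convexity in $z$. In $\pi$, the second derivative is at most $-2+1+1=0$ wherever it exists, and $G$ is continuously differentiable.

As a function of $(s,s',\pi)$, the difference $G-h$ has a Lipschitz gradient with constant at most $3+2+6+6=17$. The map $z\mapsto(s,s')$ has norm $m^{-1/2}$, and $\|\nabla^2h\|\le24m$. This proves the first claim.

The derivative of $G-h$ in $s'$ is $2(s-s'-\pi)_+-2(s-2s'-\pi)_+$, which vanishes at $s'=0$. This and the form of $h$ give the second claim.

At $s'=0$ we have $\varphi-2\pi=s+(-s-\pi)_+-(s-\pi)_+$. The right side vanishes at $\pi=0$ and is $1$-Lipschitz in $\pi$, which gives the third claim. ∎

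Choose the parameters
$$
m=\Big\lceil\frac{k\mathcal N}{\kappa_{xy}}\Big\rceil,\qquad a=\frac{42m}{\kappa_x},\qquad b=\frac{36m}{k\kappa_y},\qquad q=1-\sqrt{6mab}.
$$
The number $\bar m=k\mathcal N/\kappa_{xy}$ satisfies $\bar m^3=k\kappa_x\kappa_y/\kappa_{xy}^2$ and $\bar m^2/\kappa_x=\kappa_y/(\mathcal N\kappa_{xy})$. By (4.2), we have $4k\le\bar m\le m\le2\bar m$ and $\mathcal N^3\ge\kappa_x\kappa_y$. It follows that
$$
mab\ge\frac{34^2}{\kappa_{xy}^2},\quad1-q\le\frac{270}{\kappa_{xy}}\le\frac12,\quad3ma\le1,\quad b\kappa_y\ge144,\quad k^2\le\kappa_{xy}.\tag{4.4}
$$

Let $n$ be large. For blocks $z_1,\dots,z_n\in\mathbb R^{3m}$ and $w\in\prod_{j=1}^n[0,q^j]$, put $w_0=1$ and $\pi_j=w_{j-1}-w_j$, and define
$$
\hat F(z,w)=\sum_{j=1}^n\Big[G(z_j,\pi_j)+\tfrac a2\|z_j\|^2-\tfrac b2w_j^2-bq^jw_j\Big].
$$
The hard instance is $F(x,y)=\hat F(\sqrt{\mu_p/a}\,x,\sqrt{\mu_d/b}\,y)$. It has moduli $\mu_p$ and $\mu_d$. The linear part of $w\mapsto\pi$ has norm at most $2$, so by Lemma 4.3 and (4.4) its three condition numbers are at most
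$$
\frac{41m+a}a\le\kappa_x,\qquad\frac{34}{\sqrt{mab}}\le\kappa_{xy},\qquad\frac{68+b}b\le\kappa_y .
$$
In the variable $w$, the opponent performs projected gradient ascent with stepsize $\eta=1/(b\kappa_y)=k/(36m)\le1/144$. With $\varphi_j=\varphi(z_j,\pi_j)$ and $\varphi_{n+1}=0$, its gradient is
$$
\partial_{w_j}\hat F=\varphi_j-\varphi_{j+1}-bw_j-bq^j.\tag{4.5}
$$

The saddle point can be written down explicitly.

**Lemma 4.4.** *There is $\omega\in\mathbb R^{3m}$ such that the saddle point of $\hat F$ is given by $w_j^*=q^j$ and $z_j^*=(1-q)q^{j-1}\omega$. Moreover, $b\|w^*\|^2\le a\|z^*\|^2$.*

*Proof.* Let $\omega$ minimize $h(z)+\frac a2\|z\|^2-s(z)$. Pairing its optimality condition with the all-ones vector $\mathbf 1$ shows that $\omega$ has mean $S=1/(3ma)\ge1$. Pairing it with $\omega-S\mathbf 1$ gives $2h(\omega)\le s(\omega)-S\le\operatorname{osc}(\omega)$. By (4.3), $\operatorname{osc}(\omega)\le1/2$.

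Hence, for $\pi>0$, all three positive parts in $G$ vanish near $(\pi\omega,\pi)$. Since $\pi_j^*=(1-q)q^{j-1}$, it follows that $\nabla_z\hat F(z^*,w^*)=0$ and $\varphi_j=(s(\omega)+2)\pi_j^*$. As $s(\omega)+2\ge S$ and $S(1-q)^2=2b$, formula (4.5) gives
$$
\partial_{w_j}\hat F(z^*,w^*)\ge S(1-q)^2q^{j-1}-2bq^j\ge0 .
$$
This is the optimality condition at the upper end of $[0,q^j]$. Finally, $a\|\omega\|^2\ge3maS^2=S$, so $a\|z_j^*\|^2\ge2bq^{2j-2}\ge b(w_j^*)^2$. ∎

### 4.2 Propagation of Information

The solution is spread over about $\kappa_{xy}$ blocks. We show that the player reaches at most $k+1$ new blocks every $m$ rounds.

Let $J_r=r(k+1)$. For $t=rm+i$ with $0\le i<m$, let $I_t$ consist of all coordinates of the blocks $j\le J_r$, together with the first $m+i$ coordinates of the blocks $J_r<j\le J_{r+1}$.

**Lemma 4.5.** *The sets $I_t$ satisfy the hypothesis of Lemma 4.2.*

*Proof.* Assume that the plays have the stated supports, and call the rounds $rm+1,\dots,(r+1)m$ period $r$. We prove by induction on $r$ that $w_j=0$ for all $j\ge J_{r+1}$ throughout period $r$.

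Write $J=J_r$. At the start of the period, $w_j=0$ for all $j>J$. During the period every block $j>J$ has $s'=0$, so $\varphi_j=\lambda_j\pi_j$ with $\lambda_j\in[1,3]$ by Lemma 4.3. Set $\lambda_{n+1}=0$ and $w_{n+1}=0$. By (4.5), one round changes $w_j$, for $j>J$, to
$$
w_j^{\rm new}\le\Big[(1-\eta\lambda_j-\eta\lambda_{j+1})w_j+\eta\lambda_jw_{j-1}+\eta\lambda_{j+1}w_{j+1}-\eta bq^j\Big]_+ .\tag{4.6}
$$
The coefficients of $w_{j-1},w_j,w_{j+1}$ are nonnegative.

Let $M_i(\tau)=\max_{j\ge J+i}w_j$ after $\tau$ rounds of the period. Then $M_0(\tau)\le q^J$. For $i\ge1$ we have $M_i(0)=0$, and (4.6) gives
$$
M_i(\tau+1)\le M_i(\tau)+3\eta M_{i-1}(\tau).
$$
Thus $M_i(\tau)\le q^J\binom\tau i(3\eta)^i$. For $\tau\le m$ this implies
$$
M_k(\tau)\le q^J(3e\eta m/k)^k\le q^J4^{-k}.
$$
Since $q\ge1/2$ and $2^k\ge\kappa_y\ge6/b$, we obtain $3M_k(\tau)\le bq^{J+k+1}$. By (4.6) and induction on $\tau$, the coordinates $j\ge J+k+1=J_{r+1}$ never leave zero during the period. This completes the induction on $r$.

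Consequently, in period $r$ every block $j>J_{r+1}$ has $z_j=0$ and $\pi_j=0$, so its gradient is zero. For the blocks $J_r<j\le J_{r+1}$, the second claim of Lemma 4.3 gives the required support. ∎

We can now complete the lower bound.

*Proof of Theorem 4.1 under (4.2).* The set $I_N$ contains no coordinate of any block beyond $J=(k+1)(\lfloor N/m\rfloor+1)$. For $n$ large, Lemmas 4.2, 4.4 and 4.5 give
$$
f(x^{\rm out})-f^*\ge\frac{\mu_p}2\cdot\frac{q^{2J}-q^{2n}}{1-q^{2n}}\,\|x^*\|^2\ge\frac{\Delta_0}8\,q^{2J}.
$$
By (4.4), we have $q\ge e^{-2(1-q)}$ and
$$
(1-q)J\le\frac{540k}{\kappa_{xy}}\Big(\frac Nm+1\Big)\le540\Big(\frac N{\mathcal N}+1\Big).
$$
This proves (4.1). ∎

Theorems 3.8 and 4.1 show that, for small $\epsilon/\Delta_0$, the deterministic complexity of (1.4) lies between constant multiples of $\underline{\mathcal K}\log(\Delta_0/\epsilon)$ and $\mathcal K\log(\Delta_0/\epsilon)$. The two bounds agree up to a constant unless the cube-root term dominates. They never differ by more than $\mathcal O(\log^{2/3}\kappa_y)$. Taking $\mu_p$ of order $\epsilon/D^2$ shows that, for small $\epsilon$, the term $\sqrt{\mathcal LD^2/\epsilon}$ in Theorem 3.8(b) is necessary up to the same factor.

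## 5 Concluding Remarks

We have determined, up to a factor $\log^{2/3}\kappa_y$, how fast one player can solve a smooth strongly-convex-strongly-concave problem against gradient ascent. Giving up control of the dual variable changes (1.3) in two places. The term $\sqrt{\kappa_y}$ becomes $\kappa_y$, and the mixed term $(\kappa_x\kappa_y\kappa_{xy}^2)^{1/4}$ becomes $(\kappa_x\kappa_y\kappa_{xy})^{1/3}$.

The logarithmic gap comes from the $k$ blocks that the opponent can reach with exponentially small amplitude in Lemma 4.5. We do not know whether a strategy can exploit this effect in general. Our lower bound is proved only for deterministic strategies, and our upper bound assumes that the opponent's own gradients are exact. Removing either restriction is left open.

## Appendix A Supplementary Proofs

*Proof of Lemma 3.1.* The point $y_t$ maximizes over $Y$ the $L_y$-strongly concave function
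$$
\Gamma(y)=F(x_t,y_{t-1})+\langle\nabla_yF(x_t,y_{t-1}),y-y_{t-1}\rangle-\tfrac{L_y}2\|y-y_{t-1}\|^2.
$$
Smoothness gives $F(x_t,y_t)\ge\Gamma(y_t)\ge\Gamma(y)+\frac{L_y}2\|y-y_t\|^2$. Strong concavity gives $\Gamma(y)\ge F(x_t,y)-\frac{L_y-\mu_d}2\|y-y_{t-1}\|^2$. This is (3.4), and (3.5) is the case $y=y_{t-1}$. ∎

*Proof of Lemma 3.2.* Since $\bar u_t-x_t=\vartheta(u_t-u_{t-1})$, smoothness at $x_t$ and convexity give
$$
\Psi(\bar u_t)\le(1-\vartheta)\Psi(\bar u_{t-1})+\vartheta\Big[\psi(w)+\langle g_t-\xi,u_t-w\rangle+r(u_t)+\tfrac q4\|u_t-u_{t-1}\|^2\Big].
$$
The optimality of $u_t$ gives
$$
\langle g_t,u_t-w\rangle+r(u_t)\le r(w)+\tfrac q2\|w-u_{t-1}\|^2-\tfrac q2\|u_t-u_{t-1}\|^2-\tfrac{q+\mu_r}2\|w-u_t\|^2.
$$
Combine these with $\langle\xi,w-u_t\rangle\le\langle\xi,w-u_{t-1}\rangle+\|\xi\|^2/q+\frac q4\|u_t-u_{t-1}\|^2$. ∎

*Proof of Lemma 3.3.* Strong convexity gives
$$
p\|w-w'\|^2\le\Psi(w')-\Psi(w)+\Psi'(w)-\Psi'(w')\le\ell\|w-w'\|,
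$$
so $\|w-w'\|\le\ell/p$. With $e=\Psi(x)-\Psi(w)$,
$$
\Psi'(x)-\Psi'(w')\le e-\tfrac p2\|w-w'\|^2+\ell\|x-w\|+\ell\|w-w'\|\le e+\ell\sqrt{2e/p}+\frac{\ell^2}{2p}.
$$
The right side equals $(\sqrt e+\ell/\sqrt{2p})^2$, which proves the first claim. The quantity $\sqrt{p/2}\,\|u-w\|$ also increases by at most $\ell/\sqrt{2p}$. The second claim then follows from the triangle inequality in $\mathbb R^2$. ∎

*Proof of Lemma 4.2.* For a matrix $U\in\mathbb R^{(d+N+1)\times d}$ with orthonormal columns, let
$$
F_U(x,y)=F(U^\top x,y)+\tfrac{\mu_p}2\|x-UU^\top x\|^2.
$$
It has the same constants as $F$, and its saddle point is $(Ux^*,y^*)$.

Fix the columns indexed by $I_0$ arbitrarily. After the play $x_t$, choose the columns indexed by $I_t\setminus I_{t-1}$ orthogonal to $x_1,\dots,x_t$ and to the earlier columns. At the end, choose the remaining columns orthogonal to all plays and to $x^{\rm out}$.

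Then $U^\top x_t$ is supported on $I_{t-1}$. By hypothesis, the feedback in round $t$ involves only columns that are already chosen, so the construction is consistent. The vector $U^\top x^{\rm out}$ is supported on $I_N$, and strong convexity of the primal function gives the claim. ∎

*The remaining cases of Theorem 4.1.* If (4.2) fails, it suffices to prove (4.1) with each of $\sqrt{\kappa_x}$, $\kappa_{xy}$ and $\kappa_y$ in place of $\underline{\mathcal K}$.

For the first two we use Nesterov's chain [17]. Given $M\ge4\mu_p$, let $q\in(0,1)$ solve $M(1-q)^2=\mu_pq$. Then $1-q\le\sqrt{\mu_p/M}\le1/2$. For $z\in\mathbb R^n$ put
$$
\mathcal B(z)=\big(z_1-1,\ z_2-z_1,\ \dots,\ z_n-z_{n-1},\ \sqrt{1-q}\,z_n\big).
$$
The linear part of $\mathcal B$ has norm at most $2$. The minimizer of $f=\frac{\mu_p}2\|\cdot\|^2+\frac M2\|\mathcal B(\cdot)\|^2$ has coordinates $x_i^*=q^i$, and $M\|\mathcal B(x^*)\|^2\le3\mu_p\|x^*\|^2$ for large $n$. This $f$ is the primal function of each of the instances
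$$
\begin{aligned}
F(x,y)&=f(x)-\tfrac{\mu_d}2y^2, &&M=(L_x-\mu_p)/4,\\
F(x,y)&=\tfrac{\mu_p}2\|x\|^2+\tfrac{L_{xy}}2\langle y,\mathcal B(x)\rangle-\tfrac{\mu_d}2\|y\|^2, &&M=L_{xy}^2/(4\mu_d).
\end{aligned}
$$
Both have $\Delta_0\le4\mu_p\|x^*\|^2$ and satisfy Lemma 4.2 with $I_t=\{1,\dots,t\}$. For large $n$ the error is therefore at least $C^{-1}\Delta_0q^{2N}$, as required.

For $\kappa_y$, let $r=(1-2/\kappa_y)^N$. In the variables $z=\sqrt{\mu_p}\,x\in[-r,r]$ and $w=\sqrt{\mu_d}\,y\in[0,1]$, consider
$$
\hat F_\pm(z,w)=\tfrac12z^2\pm\frac z{2r}(w-1+r)_+^2-(1-w)^2 .
$$
The second derivative in $w$ lies in $[-3,-1]$ and the mixed derivative lies in $[-1,1]$, so both instances are admissible. For $t\le N$ the opponent is at $1-(1-2/\kappa_y)^t\le1-r$. Hence the two instances produce identical feedback.

Since $\partial_w\hat F_\pm>0$ for $w<1-r/3$, we have $w^*\ge1-r/3$. The two primal solutions $z^*=\mp(w^*-1+r)^2/(2r)$ thus have opposite signs and modulus at least $2r/9$. By symmetry the two instances have the same $\Delta_0\le2$. On one of them the error is at least $C^{-1}r^2\ge C^{-1}e^{-8N/\kappa_y}$. ∎
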